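# Sharp error bounds for distributed optimal control of poroelasticity equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the control error estimate of Khan, Lee and Singh for their two-field backward Euler discretization of Biot's model can be improved. We fix the model parameters and assume that the pressure is tracked, that zero lies strictly between the control bounds, and that the medium starts from rest without body force. First, we prove matching upper and lower bounds for the worst-case control error. They hold for arbitrary conforming spaces and uniform time steps, without regularity assumptions or a discrete inf-sup condition. We then consider a drained square with one free side and three clamped sides. For an open and dense set of targets in $L^\infty(0,T;L^2)$, the error on fine quasi-uniform meshes is exactly of order $\Delta t+h^{2s_*}$ for every polynomial degree. Here $s_*<1$ is an elastic corner exponent, and $2s_*\approx1.49$ for Poisson's ratio $1/4$. This loss occurs even for a polynomial optimal control.

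## 1. Introduction

Injecting fluid into a porous solid changes both its pore pressure and its shape. Choosing the injection so that these fields follow given targets is an optimal control problem with applications in biomechanics and subsurface engineering. The control is computed from an adjoint pressure, so one might expect the accuracy known for control of the heat equation. We prove lower bounds showing that the accuracy is limited just as much by the displacement space.

### 1.1. Biot's consolidation model

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polygon or polyhedron. Its boundary has two partitions, $\Gamma_p\cup\Gamma_f$ and $\Gamma_d\cup\Gamma_t$, where $\Gamma_p,\Gamma_d,\Gamma_t$ have nonempty relative interiors. Khan, Lee and Singh [6] differentiate the momentum balance in time and study

$$
\begin{aligned}
-\operatorname{div}(\mathcal C\epsilon(\dot u))+\alpha\nabla\dot p&=f,\\
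s_0\dot p+\alpha\operatorname{div}\dot u-\operatorname{div}(\kappa\nabla p)&=-m
\end{aligned}
\qquad\text{in }(0,T)\times\Omega, \tag{1.1}
$$

with initial values $(u_0,p_0)$. Here $\mathcal C\epsilon(u)=2\mu\epsilon(u)+\lambda(\operatorname{div}u)I$. The coefficients are constant, with $\mu,\lambda,\alpha>0$, $s_0\ge0$ and $\kappa$ symmetric positive definite. The pressure, flux, displacement and total traction vanish on $\Gamma_p,\Gamma_f,\Gamma_d$ and $\Gamma_t$, respectively. The control $m$ minimizes

$$
\frac12\int_0^T\!\!\int_\Omega\Big(\alpha_u|u-u_C|^2+\alpha_p|p-p_C|^2+\gamma m^2\Big)\,dx\,dt
\quad\text{subject to } m_a\le m\le m_b .
$$

Throughout, we assume

$$
\gamma>0,\qquad \alpha_p>0,\qquad \alpha_u\ge0,\qquad m_a<0<m_b. \tag{1.2}
$$

Except in Remark 4.1, we take $f=0$ and zero continuous and discrete initial values.

Existence and optimality conditions for such problems go back to Bociu and Strikwerda [1]. For the discrete control $M$, [6, Theorem 4.4] gives an $L^2$ error of order $h^s+\Delta t$. It assumes an inf-sup stable pair, and state and adjoint variables in $H^1(0,T;H^{1+s})$ with $0<s\le1$. Lee [9] later proved first-order estimates for a three-field method under weaker regularity assumptions, and a stationary problem is treated in [4]. These works give upper bounds. For the heat equation on convex domains, the corresponding upper bound is $h^2+\Delta t$ [11].

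The closest two-sided results known to us are the quasi-best approximation theorems of Gaspoz, Kreuzer, Veeser and Wollner [2] for optimality systems and of Kreuzer and Zanotti [8] for the forward Biot problem. They concern energy-type norms and do not bound the $L^2$ control error from below. Unstable pairs for the forward problem were analyzed by Murad and Loula [12]. The model for Section 5 is Wahlbin's lower bound [16] for the pollution caused by a reentrant corner in Poisson's equation. In our example, however, the domain is convex and the pressure has full $H^2$ regularity.

### 1.2. Primary contributions

Under the assumptions above, and with constants that depend on the model parameters, we prove the following.

- *The exact worst-case error:* For all conforming spaces $V_h,Q_h$ and all uniform time steps, the best constant in the control error estimate is equivalent to $\Delta t+\rho_h+\omega_h+\sqrt{\alpha_u}\,\sigma_h$ (Theorem 4.6). Here $\rho_h$ is a stationary approximation error of $Q_h$ alone, and $\omega_h,\sigma_h$ are stationary approximation errors of $V_h$ alone. In particular, the discrete inf-sup condition has no effect on the order.
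- *A second-order barrier:* The exponent $s$ can be doubled under $H^{1+s}$ elliptic regularity. No conforming pair with $O(h^{-d})$ unknowns has a worst-case order better than $h^2+\Delta t$ (Corollary 4.7).
- *The exact order for individual targets:* On the square used for the experiment in [6], the error on quasi-uniform meshes is of exact order $\Delta t+h^{2s_*}$, with $s_*<1$, for generic targets in $L^\infty(0,T;L^2)$ and every polynomial degree (Theorems 5.3 and 5.4). The control constraints may be active.

### 1.3. Organization of the paper

Sections 2 and 3 put the continuous and discrete problems in operator form. Section 4 proves the two-sided worst-case estimate, and Section 5 treats the square. Section 6 states the conclusions and limitations.

## 2. Continuous problem

### 2.1. Notations

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of scalar or vector $L^2(\Omega)$. Operator norms are also denoted by $\|\cdot\|$. We set $X=L^2(0,T;L^2(\Omega))$ and write $\langle\cdot,\cdot\rangle$ for space-time inner products. Let

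$$
V=\{v\in H^1(\Omega)^d: v|_{\Gamma_d}=0\},\qquad Q=\{q\in H^1(\Omega):q|_{\Gamma_p}=0\},
$$

$$
a_u(v,v')=(\mathcal C\epsilon(v),\epsilon(v')),\qquad a_p(q,q')=(\kappa\nabla q,\nabla q'),\qquad b(q,v)=-\alpha(q,\operatorname{div}v),
$$

with energy norms $\|\cdot\|_{a_u}$ and $\|\cdot\|_{a_p}$. Positive constants $c,C$ may depend on the geometry, $T$, the coefficients and the numbers in (1.2), but not on the discretization. The symbol $\simeq$ denotes inequalities in both directions with such constants.

### 2.2. Reduction to the pressure

We eliminate the displacement as in [14] and [9]. Let $A$ be the self-adjoint operator in $L^2(\Omega)$ associated with $a_p$. For $f$ and $q$ in $L^2$, define $Kf,Gq\in V$ by

$$
a_u(Kf,v)=(f,v),\qquad a_u(Gq,v)=-b(q,v)\qquad\forall v\in V.
$$

Let $G^*$ be the $L^2$ adjoint of $G$, and define $B$ on $L^2(\Omega)$ by

$$
(Bq,q')=s_0(q,q')+a_u(Gq,Gq').
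$$

Since $\operatorname{div}:V\to L^2(\Omega)$ is onto, $\|Gq\|_{a_u}\simeq\|q\|$. Hence $B$ is bounded and coercive, also for $s_0=0$. System (1.1) becomes

$$
B\dot p+Ap=-m-G^*f,\qquad \dot u=G\dot p+Kf. \tag{2.1}
$$

Let $\mathcal Lg$ be the solution of $B\dot p+Ap=g$, $p(0)=0$. The operator $B^{-1}A$ is positive and self-adjoint for the inner product $(B\cdot,\cdot)$, so

$$
\|\partial_t\mathcal Lg\|_X+\|A\mathcal Lg\|_X+\|\mathcal Lg\|_{C^0([0,T];Q)}\le C\|g\|_X. \tag{2.2}
$$

By the Aubin–Lions lemma, $\mathcal L$ is compact on $X$. Its adjoint solves $-B\dot r+Ar=g$, $r(T)=0$, and also satisfies (2.2).

### 2.3. Optimality conditions

Let $Y$ be the space-time $L^2$ space of weighted targets $y=(\sqrt{\alpha_u}\,u_C,\sqrt{\alpha_p}\,p_C)$. The first component is omitted if $\alpha_u=0$. With

$$
\mathcal Sm=-(\sqrt{\alpha_u}\,G\mathcal Lm,\ \sqrt{\alpha_p}\,\mathcal Lm),
$$

the cost is $\frac12\|\mathcal Sm-y\|_Y^2+\frac\gamma2\|m\|_X^2$. Let $\mathcal P$ denote pointwise truncation to $[m_a,m_b]$. The optimal control $m=m(y)$ is characterized by

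$$
m=\mathcal P(-r/\gamma),\qquad r=\mathcal S^*(\mathcal Sm-y)=\mathcal L^*\phi,\qquad
\phi=\alpha_uG^*(u_C-u)+\alpha_p(p_C-p). \tag{2.3}
$$

It is a Lipschitz function of $y$, and $m(0)=0$. The function $r$ is the adjoint pressure of [6]. The adjoint displacement is

$$
w=Gr+KF,\qquad F(t)=\alpha_u\int_t^T(u-u_C)\,dt'. \tag{2.4}
$$

## 3. Discrete formulation

### 3.1. The fully discrete scheme

Let $V_h\subset V$ and $Q_h\subset Q$ be any nonzero finite-dimensional subspaces, with elliptic projections $\Pi_h^u$ and $\Pi_h^p$. Put $\Delta t=T/N$, $t_k=k\Delta t$ and $I_k=(t_{k-1},t_k]$. We write $\bar g^k$ for the mean of $g$ on $I_k$, and $\partial_\tau g^k=(g^k-g^{k-1})/\Delta t$. Sequences are identified with functions that are constant on each $I_k$. For a control $M$, the scheme of [6] is

$$
\begin{aligned}
a_u(\partial_\tau U^k,v)+b(\partial_\tau P^k,v)&=(\bar f^k,v)&&\forall v\in V_h,\\
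b(q,\partial_\tau U^k)-s_0(\partial_\tau P^k,q)-a_p(P^k,q)&=(\bar M^k,q)&&\forall q\in Q_h.
\end{aligned}
$$

Set $G_h=\Pi_h^uG$, and define $B_h$ like $B$, with $G_h$ in place of $G$. By orthogonality, $E_h=B-B_h$ satisfies

$$
(E_hq,q')=a_u\big((G-G_h)q,(G-G_h)q'\big),\qquad 0\le E_h\le B. \tag{3.1}
$$

Let $\mathcal L_hg$ be the solution in $Q_h$ of

$$
(B_h\partial_\tau P^k,q)+a_p(P^k,q)=(\bar g^k,q)\quad\forall q\in Q_h,\qquad P^0=0. \tag{3.2}
$$

Testing with $P^k$ shows that (3.2) is uniquely solvable and that $\|\mathcal L_h\|\le C$. The discrete state is $P=-\mathcal L_hM$, $U=G_hP$.

Define $\mathcal S_h$ like $\mathcal S$, using $G_h$ and $\mathcal L_h$. With variational discretization [5], the optimal control $M=M(y)$ satisfies

$$
M=\mathcal P(-R/\gamma),\qquad R=\mathcal S_h^*(\mathcal S_hM-y)=\mathcal L_h^*\phi_h,\qquad
\phi_h=\alpha_uG_h^*(u_C-U)+\alpha_p(p_C-P). \tag{3.3}
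$$

Every function in the range of $\mathcal L_h^*$ is piecewise constant in time, and therefore so is $M$.

### 3.2. Approximation quantities

The worst-case control error is

$$
\mathcal E=\sup_{0\ne y\in Y}\frac{\|m(y)-M(y)\|_X}{\|y\|_Y}.
$$

We compare it with the following suprema over $0\neq q\in D(A)$:

$$
\rho_h=\sup\frac{\|q-\Pi_h^pq\|}{\|Aq\|},\qquad
\omega_h=\sup\frac{\|(G-G_h)q\|_{a_u}^2}{\|q\|\,\|Aq\|},\qquad
\sigma_h=\sup\frac{\|(G-G_h)q\|}{\|Aq\|}.
$$

We abbreviate $\delta_h=\rho_h+\omega_h$, so that $0<\delta_h\le C$.

To relate these quantities to a mesh size, let $\eta_h$ be the smallest number such that

$$
\|(I-\Pi_h^p)A^{-1}g\|_{a_p}\le\eta_h\|g\|,\qquad
\|(I-\Pi_h^u)Kf\|_{a_u}\le\eta_h\|f\|,\qquad
\|(G-G_h)q\|_{a_u}\le\eta_h\|q\|_{a_p}
$$

for all $g,f\in L^2$ and $q\in Q$. The Aubin–Nitsche argument and $\|q\|_{a_p}^2\le\|q\|\|Aq\|$ give

$$
\rho_h+\omega_h+\sigma_h\le C\eta_h^2. \tag{3.4}
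$$

If $A^{-1}$ and $K$ map $L^2$ into $H^{1+s}$ and $G$ maps $Q$ into $H^{1+s}$, with $0<s\le1$, then $\eta_h\le Ch^s$ for standard finite elements.

## 4. Two-sided a priori error analysis

A lower bound has to exclude two cancellations. Restricting the pressure to $Q_h$ decreases the resolvent of (2.1) at real parameters, whereas restricting the displacement to $V_h$ increases it. In addition, the state and adjoint errors might cancel in the optimality system. Lemmas 4.3 and 4.5 exclude these two possibilities.

### 4.1. Analysis of the forward equation

Let $\mathcal L_\tau$ be defined by (3.2) with $B$ and $Q$ in place of $B_h$ and $Q_h$. The first estimate below is standard; compare [11].

**Lemma 4.1.** *We have $\|\mathcal L-\mathcal L_\tau\|\le C\Delta t$ and $\|\mathcal L-\mathcal L_h\|\ge c\Delta t$.*

*Proof.* Let $p=\mathcal Lg$ and $e^k=p(t_k)-(\mathcal L_\tau g)^k$. Then

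$$
A^{-1}B\partial_\tau e^k+e^k=p(t_k)-\bar p^k,\qquad e^0=0 .
$$

Test with $Be^k$ and sum over $k$. The first term has a nonnegative sum, so $\|e\|_X\le C\Delta t\|\dot p\|_X$. The first claim now follows from (2.2).

For the second claim, fix $0\ne q\in D(A)$. Then $\mathcal L(Bq+tAq)=tq$, whose distance from the piecewise constant functions is $\Delta t\sqrt{T/12}\,\|q\|$. ∎

We complexify the spaces. For $\operatorname{Re}z\ge0$, set $L(z)=(A+zB)^{-1}$, and let $x=L_h(z)g\in Q_h$ solve

$$
a_p(x,q)+z(B_hx,q)=(g,q)\qquad\forall q\in Q_h .
$$

Then $L_h(z)^*=L_h(\bar z)$, and testing with $x$ gives

$$
\|x\|_{a_p}^2+|z|(B_hx,x)\le\sqrt2\,\|g\|\|x\|. \tag{4.1}
$$

The same test for $L(z)$ and the coercivity of $B$ give

$$
|z|\|L(z)\|+\|AL(z)\|\le C,\qquad \|(I-\Pi_h^p)L(z)\|\le C\rho_h. \tag{4.2}
$$

Put $D(z)=L(z)-L_h(z)$. We omit the argument $z$ when it is clear. Inserting $\Pi_h^pLg$ into the discrete equation yields

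$$
D=(I-zL_hB_h)(I-\Pi_h^p)L-zL_hE_hL . \tag{4.3}
$$

**Lemma 4.2.** *For $\operatorname{Re}z\ge0$, we have $\|D(z)\|\le C\delta_h$.*

*Proof.* For $x\in Q$, let $x'=(I+\delta_hA)^{-1}x$. The spectral theorem gives

$$
\|x'\|\le\|x\|,\qquad\|Ax'\|\le\delta_h^{-1/2}\|x\|_{a_p},\qquad\|x-x'\|\le\delta_h^{1/2}\|x\|_{a_p}.
$$

Hence

$$
(E_hx,x)\le2\omega_h\|x'\|\|Ax'\|+C\|x-x'\|^2\le2\delta_h^{1/2}\|x\|\|x\|_{a_p}+C\delta_h\|x\|_{a_p}^2 .
$$

Since $B=B_h+E_h$ is coercive, Young's inequality gives

$$
\|x\|^2\le C\big((B_hx,x)+\delta_h\|x\|_{a_p}^2\big).
$$

This is a weakened inf-sup inequality of the type used by Verfürth [15]. Together with (4.1), it implies $\|L_h(z)\|\le C(|z|^{-1}+\delta_h)$. By (4.2), the lemma follows for $|z|\ge1/\delta_h$.

Now let $|z|\le1/\delta_h$, so that $|z|\|L_h\|\le C$. For $x=L_hg$, put $\tilde x=A^{-1}(g-zB_hx)$. Then $x=\Pi_h^p\tilde x$ and $\|A\tilde x\|\le C\|g\|$. Consequently $\|x-\tilde x\|\le C\rho_h\|g\|$ and $|z|\|\tilde x\|\le C\|g\|$. It follows that

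$$
|z|(E_hx,x)\le2|z|\omega_h\|\tilde x\|\|A\tilde x\|+C|z|\rho_h^2\|g\|^2\le C\delta_h\|g\|^2 .
$$

By (4.2) and the definition of $\omega_h$, we also have $|z|\|E_h^{1/2}L\|^2\le C\omega_h$. Therefore

$$
\|zL_hE_hL\|\le|z|\,\|E_h^{1/2}L_h(\bar z)\|\,\|E_h^{1/2}L(z)\|\le C\delta_h .
$$

The other term in (4.3) is bounded by $C\rho_h$. ∎

**Lemma 4.3.** *Let $1\le z_0\le1/(2\Delta t)$, and set*

$$
\vartheta=\Delta t+\sup_{z_0\le z\le1/\Delta t}\|D(z)\|.
$$

*Then $\delta_h\le Cz_0^3\vartheta$, with $C$ independent of $z_0$.*

*Proof.* Write $J=A^{-1}$ and $J_h=\Pi_h^pA^{-1}$, so that $\rho_h=\|J-J_h\|$. From $L(I+zBJ)=J$ and $(I+zJ_hB_h)L_h=J_h$ we obtain

$$
(I+zJ_hB_h)\,D(z)\,(I+zBJ)=J-J_h-zJ_hE_hJ .
$$

Subtract this identity at $2z_0$ from twice the identity at $z_0$. The last term disappears, and we get $\rho_h\le Cz_0^2\vartheta$.

Next we show that

$$
z\|E_h^{1/2}L(z)\|^2=\|zLE_hL\|\le Cz_0^2\vartheta\qquad\text{for all real }z\ge z_0. \tag{4.4}
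$$

For $z\ge1/\vartheta$, this follows from (4.2). For $z_0\le z<1/\vartheta$, we have $z<1/\Delta t$, so $\|D\|\le\vartheta$ and $z\|L_h\|\le z\|L\|+1\le C$. By (4.3),

$$
zLE_hL=zDE_hL-D+(I-zL_hB_h)(I-\Pi_h^p)L .
$$

The right-hand side has norm at most $C(\vartheta+\rho_h)$, which proves (4.4).

Given $0\ne q\in D(A)$, choose $z=z_0+\|Aq\|/\|q\|$. Then $q=L(z)(Aq+zBq)$ and $\|Aq+zBq\|\le Cz\|q\|$. Since $\|q\|\le C\|Aq\|$, (4.4) gives

$$
(E_hq,q)\le Cz_0^2\vartheta\,z\|q\|^2\le Cz_0^3\vartheta\,\|q\|\|Aq\|.
$$

This is the required bound for $\omega_h$. ∎

**Lemma 4.4.** *We have*

$$
\|\mathcal L-\mathcal L_h\|\simeq\Delta t+\delta_h,\qquad
\|\mathcal S-\mathcal S_h\|\simeq\Delta t+\delta_h+\sqrt{\alpha_u}\,\sigma_h .
$$

*Proof.* We use generating functions as in [10]. The function

$$
D\big((1-\zeta)/\Delta t\big)=\sum_{j\ge0}D_j\zeta^j
$$

is holomorphic near the closed unit disc. Multiplying (3.2) by $\zeta^k$ and summing shows that

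$$
\big((\mathcal L_\tau-\mathcal L_h)g\big)^k=\sum_{j=0}^{k-1}D_j\bar g^{k-j}.
$$

Let $\mathcal D$ denote convolution with $(D_j)$ on $\ell^2(\mathbb Z;L^2(\Omega))$. Parseval's identity and Lemma 4.2 give $\|\mathcal D\|\le C\delta_h$. With Lemma 4.1, this proves $\|\mathcal L-\mathcal L_h\|\le C(\Delta t+\delta_h)$.

For the converse, let $z_0\ge\max(1,1/T)$ and assume first that $\Delta t\le1/(2z_0)$. Take $z\in[z_0,1/\Delta t]$ and $\zeta=1-z\Delta t$. Given $g\in L^2(\Omega)$, put $g^k=\zeta^{N-k}g$ for $k\le N$ and $g^k=0$ for $k>N$. For $k\le N$, the image of this sequence under $\mathcal D$ is $\zeta^{N-k}D(z)g$.

Split the sequence into its parts with $k\le0$ and with $1\le k\le N$. The ratio of their norms is $\zeta^N(1-\zeta^{2N})^{-1/2}\le2e^{-z_0T}$. Taking the norm of the image over $1\le k\le N$, we obtain

$$
\|D(z)\|\le\|\mathcal L_\tau-\mathcal L_h\|+Ce^{-z_0T}\delta_h .
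$$

Lemmas 4.3 and 4.1 now give

$$
\delta_h\le Cz_0^3\|\mathcal L-\mathcal L_h\|+Cz_0^3e^{-z_0T}\delta_h .
$$

Fix $z_0$ so large that the last term can be absorbed. If instead $\Delta t>1/(2z_0)$, then $\delta_h\le C\Delta t$ and Lemma 4.1 applies. This proves the first equivalence.

By (2.2), $\|(G-G_h)\mathcal L\|\le C\sigma_h$. The inputs $Bq+tAq$, $q\in D(A)$, give the reverse inequality. The second equivalence then follows from $\alpha_p>0$ and

$$
G\mathcal L-G_h\mathcal L_h=(G-G_h)\mathcal L+G_h(\mathcal L-\mathcal L_h).\qquad∎
$$

### 4.2. Estimates for the control

Without control bounds, the optimal controls would be $\mathcal Fy$ and $\mathcal F_hy$, where

$$
\mathcal F=(\gamma+\mathcal S^*\mathcal S)^{-1}\mathcal S^*=\mathcal S^*(\gamma+\mathcal S\mathcal S^*)^{-1}
$$

and $\mathcal F_h$ is defined likewise. The scalar function $x\mapsto x/(\gamma+x^2)$ is not injective, so the next lemma is false for general operators. Its proof uses causality and invariance under time delays.

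**Lemma 4.5.** *We have $\|\mathcal F-\mathcal F_h\|\ge c\|\mathcal S-\mathcal S_h\|$.*

*Proof.* Otherwise there are discretizations, indexed by $n$, with

$$
\|\mathcal F-\mathcal F_n\|\big/\|\mathcal S-\mathcal S_n\|\to0 .
$$

The $\mathcal S_n$ are uniformly bounded, so $\mathcal F_n\to\mathcal F$. The range of $\mathcal F$ equals that of $\mathcal L^*$ and contains $(T-t)q$ for $q\in D(A)$. The range of $\mathcal F_n$ consists of piecewise constant functions. Hence $\Delta t_n\to0$.

*Step 1: the normalized errors have a limit.* Put $Z_n=(\mathcal S-\mathcal S_n)/\|\mathcal S-\mathcal S_n\|$. Direct multiplication gives

$$
(\gamma+\mathcal S\mathcal S^*)(\mathcal F-\mathcal F_n)^*(\gamma+\mathcal S_n^*\mathcal S_n)
=\gamma(\mathcal S-\mathcal S_n)-\mathcal S(\mathcal S-\mathcal S_n)^*\mathcal S_n .
$$

This identity, and the one with $\mathcal S$ and $\mathcal S_n$ interchanged, show that

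$$
\gamma Z_n-\mathcal SZ_n^*\mathcal S_n\to0,\qquad \gamma Z_n-\mathcal S_nZ_n^*\mathcal S\to0 \tag{4.5}
$$

in norm. Since $\mathcal S$ is compact, for each $\varepsilon>0$ there are orthogonal projections $\Pi_1,\Pi_2$ of finite rank with $\|(I-\Pi_1)\mathcal S\|+\|\mathcal S(I-\Pi_2)\|\le\varepsilon$. By (4.5),

$$
\limsup_n\|Z_n-\Pi_1Z_n\Pi_2\|\le C\varepsilon.
$$

Thus $(Z_n)$ is totally bounded. Along a subsequence, $Z_n\to Z$ and $\mathcal S_n=\mathcal S-\|\mathcal S-\mathcal S_n\|Z_n\to\mathcal S_\infty$ in norm. The limits satisfy $\|Z\|=1$ and $\gamma Z=\mathcal SZ^*\mathcal S_\infty$.

*Step 2: $Z$ has finite rank.* Substituting the adjoint of the last identity into it gives

$$
Z=H_1ZH_2,\qquad H_1=\gamma^{-2}\mathcal S\mathcal S_\infty^*,\qquad H_2=\mathcal S^*\mathcal S_\infty .
$$

The operator $H_1$ is compact. Let $\Pi$ be its Riesz projection for the eigenvalues of modulus at least $1/(1+\|H_2\|)$. It has finite rank, and the spectral radius formula gives

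$$
(I-\Pi)Z=\big((I-\Pi)H_1\big)^jZH_2^j\to0\qquad(j\to\infty).
$$

Hence $Z=\Pi Z$.

*Step 3: $Z=0$.* Let $\Theta_t$ delay a function on $(0,T)$ by time $t$, filling in with zero. This is a strongly continuous semigroup on $X$ and on $Y$, with $\Theta_T=0$. We have $Z_n\Theta_t=\Theta_tZ_n$ whenever $t$ is a multiple of $\Delta t_n$. Since $\Delta t_n\to0$, it follows that $Z\Theta_t=\Theta_tZ$ for all $t\ge0$.

Thus $\Theta_t$ restricts to a continuous semigroup on the finite-dimensional range of $Z$. Such a semigroup consists of invertible matrices. Since $\Theta_T=0$, the range is trivial. This contradicts $\|Z\|=1$. ∎

**Theorem 4.6.** *Assume (1.2), $f=0$ and zero initial values. For all spaces $V_h,Q_h$ as in Section 3.1 and all $N\ge1$,*

$$
c\big(\Delta t+\rho_h+\omega_h+\sqrt{\alpha_u}\,\sigma_h\big)\le\mathcal E\le C\big(\Delta t+\rho_h+\omega_h+\sqrt{\alpha_u}\,\sigma_h\big).
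$$

*Proof.* Adding the continuous and discrete variational inequalities, as in [5, 6], gives

$$
\gamma\|m-M\|_X\le\|\mathcal S^*(\mathcal Sm-y)-\mathcal S_h^*(\mathcal S_hm-y)\|_X .
$$

Since $\|m\|_X\le C\|y\|_Y$, this estimate, (2.3) and (3.3) imply

$$
\|m-M\|_X+\|\mathcal Sm-\mathcal S_hM\|_Y+\|r-R\|_X\le C\|\mathcal S-\mathcal S_h\|\,\|y\|_Y . \tag{4.6}
$$

The upper bound follows from Lemma 4.4.

Let $\mathcal M_{ad}$ be the admissible set. For $\varepsilon>0$, the function $m(\varepsilon y)/\varepsilon$ is the projection of $\mathcal Fy$ onto $\varepsilon^{-1}\mathcal M_{ad}$ in the norm $(\gamma\|\cdot\|_X^2+\|\mathcal S\cdot\|_Y^2)^{1/2}$. As $\varepsilon\downarrow0$, these sets increase to a dense subset of $X$, because $m_a<0<m_b$. Hence $m(\varepsilon y)/\varepsilon\to\mathcal Fy$, and likewise $M(\varepsilon y)/\varepsilon\to\mathcal F_hy$. Therefore $\mathcal E\ge\|\mathcal F-\mathcal F_h\|$. Lemmas 4.5 and 4.4 complete the proof. ∎

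**Corollary 4.7.** *Under the same assumptions, with $n=\min(\dim V_h,\dim Q_h)$,*

$$
c\big(\Delta t+n^{-2/d}\big)\le\mathcal E\le C\big(\Delta t+\eta_h^2\big).
$$

*Proof.* The upper bound follows from (3.4). On the span of the first $n+1$ eigenfunctions of $A$ we have $\|Aq\|\le Cn^{2/d}\|q\|$, by comparison with the Dirichlet eigenvalues of a cube in $\Omega$. This span contains a $q\ne0$ with $\Pi_h^pq=0$ or $G_hq=0$. In the first case $\rho_h\ge cn^{-2/d}$. In the second case $\omega_h\ge cn^{-2/d}$, because $\|Gq\|_{a_u}\ge c\|q\|$. ∎

**Remark 4.1.** The upper bound extends to $f\in L^2(0,T;L^2)$, $u_0\in V$ and $p_0\in D(A)$:

$$
\|m-M\|_X\le C\big(\Delta t+\eta_h^2+\|u_0-U^0\|+\|p_0-P^0\|\big),
$$

where $C$ now depends on the data. Indeed, these data only shift the target by the weighted uncontrolled state, and $M(\cdot)$ is uniformly Lipschitz. By (2.1), the uncontrolled state is

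$$
p^\circ=p_0-\mathcal L(Ap_0+G^*f),\qquad u^\circ=u_0+G(p^\circ-p_0)+K\int_0^tf\,dt' .
$$

For $P^0=\Pi_h^pp_0$, its discrete counterpart is

$$
P^\circ=P^0-\mathcal L_h(Ap_0+G_h^*f),\qquad U^{\circ,k}=U^0+G_h(P^{\circ,k}-P^0)+\Pi_h^uK\int_0^{t_k}f\,dt' .
$$

The differences are bounded using Lemma 4.4, (3.4), $\|\mathcal L(G-G_h)^*\|\le C\sigma_h$ and $\|(I-\Pi_h^u)K\|\le\eta_h^2$. Finally, the energy estimate shows that changing $P^0$ by $\theta$ changes the discrete state by at most $C\|\theta\|$ in $L^2(0,T;L^2)$.

## 5. Exact order on the unit square

We now use the domain and boundary conditions of the experiment in [6]. Thus $\Omega=(0,1)^2$, $\Gamma_p=\partial\Omega$, $\Gamma_t$ is the top side, and the other three sides are clamped. Poisson's ratio $\nu=\lambda/(2(\lambda+\mu))\in(0,1/2)$ is arbitrary.

The triangulations are quasi-uniform with mesh size $h$. The spaces $V_h$ and $Q_h$ contain the piecewise linear functions in $V$ and $Q$. The functions in $V_h$ are piecewise polynomials of degree at most a fixed $l$, whereas $Q_h$ may be arbitrarily rich. This covers MINI, Taylor–Hood and equal-order elements. Constants may now depend on $l$ and on the quasi-uniformity.

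By convexity, $D(A)=H^2\cap H_0^1$ and $\rho_h\le Ch^2$. Integration by parts gives $Gq=-\alpha K\nabla q$ for $q\in Q$.

### 5.1. Corner singularities

We recall the corner theory of the Lamé system from [3, 13] and [7, Chapter 6]. Put $\varkappa=3-4\nu\in(1,3)$. At a right angle, the singular exponents $\xi$ are the nonzero roots of

$$
\varkappa\sin^2\frac{\pi\xi}2+\xi^2=\frac{(\varkappa+1)^2}{4} \tag{5.1}
$$

for a clamped-free corner, and of $\varkappa\sin(\pi\xi/2)=\pm\xi$ for a clamped-clamped corner.

Let $\xi=\xi_1+i\xi_2$ with $0<\xi_1\le1$. The second equation has no such root, because its left-hand side has real part greater than $\xi_1$. The left-hand side of (5.1) has imaginary part

$$
\tfrac\varkappa2\sin(\pi\xi_1)\sinh(\pi\xi_2)+2\xi_1\xi_2,
$$

which vanishes only for $\xi_2=0$. On $(0,1]$, that side has positive derivative and increases from $0$ to $\varkappa+1>(\varkappa+1)^2/4$. Hence (5.1) has exactly one root $s_*$ in the strip. It is simple and lies in $(0,1)$. For the value $\nu=1/4$ used in [6], $s_*\approx0.745$.

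Use a complex coordinate $z$ at an upper corner, with the clamped side on the positive real axis and the free side on the positive imaginary axis. The homogeneous solutions of degree $\xi=\pm s_*$ are

$$
\Phi_\xi=\varkappa az^\xi-\xi\bar a\,z\bar z^{\xi-1}-(\varkappa a-\xi\bar a)\bar z^\xi,
$$

where $a\ne0$ solves $(\varkappa+e^{i\pi\xi})a=2\xi\bar a$. Their divergence is

$$
\operatorname{div}\Phi_\xi=2\xi(\varkappa-1)\operatorname{Re}(az^{\xi-1})\not\equiv0 . \tag{5.2}
$$

Let $\varphi_1,\varphi_2$ be the copies of $\Phi_{s_*}$ at the two upper corners, multiplied by smooth cut-off functions with small supports. Write $\varphi_e=e_1\varphi_1+e_2\varphi_2$ for $e\in\mathbb R^2$. The cited decomposition theorem and coefficient formula state that, for $f\in L^2$,

$$
\|Kf-\varphi_{\beta(f)}\|_{H^2}\le C\|f\|,\qquad \beta_i(f)=(f,\psi_i),\quad i=1,2. \tag{5.3}
$$

Here $\psi_i\in L^2$ is a nonzero multiple of the cut-off copy of $\Phi_{-s_*}$ at the $i$th corner, plus a function in $H^1$.

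**Lemma 5.1.** *For small $h$ and all $e\in\mathbb R^2$, we have $\|(I-\Pi_h^u)\varphi_e\|_{a_u}\simeq|e|h^{s_*}$. Moreover, $\eta_h\le Ch^{s_*}$.*

*Proof.* The upper bounds follow from nodal interpolation and (5.3).

For the lower bound, a triangle at the $i$th corner contains a disc of radius $ch$ whose distance from $\partial\Omega$ is at least $ch$. After scaling by $1/h$, these discs belong to a compact family of discs in the open quadrant. By (5.2), $\operatorname{div}\Phi_{s_*}$ is analytic in the quadrant and unbounded at the vertex, so it is not a polynomial on any disc. Its $L^2$ distance from the polynomials of degree at most $l$ is therefore bounded below on this family. Scaling back gives $\|\operatorname{div}(\varphi_e-v)\|\ge c|e_i|h^{s_*}$ for every $v\in V_h$. ∎

The next lemma shows that an arbitrarily small pressure can produce any prescribed elastic singularity.

**Lemma 5.2.** *Let $\Omega_0=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<\varrho\}$ with $\varrho>0$. For every $e\in\mathbb R^2$ and $\varepsilon>0$, there is $q\in C_c^\infty(\Omega_0)$ with $\|q\|\le\varepsilon$ and $Gq-\varphi_e\in H^2$.*

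*Proof.* By (5.3), the singular coefficients of $Gq$ are

$$
\ell_i(q)=-\alpha\beta_i(\nabla q)=\alpha\int_\Omega q\operatorname{div}\psi_i\,dx .
$$

The set $\{\ell(q):q\in C_c^\infty(\Omega_0),\ \|q\|\le\varepsilon\}$ is convex and symmetric. If it were not all of $\mathbb R^2$, it would lie in a half-plane. Then $e'\cdot\ell$ would be $L^2$-bounded for some $e'\ne0$, which means $\operatorname{div}(e_1'\psi_1+e_2'\psi_2)\in L^2(\Omega_0)$. But $\operatorname{div}\Phi_{-s_*}$ is nonzero and homogeneous of degree $-1-s_*$, so it is not square integrable near the vertex. ∎

### 5.2. The error for individual targets

**Theorem 5.3.** *In the setting of this section, assume (1.2), $f=0$ and zero initial values. Let $u_C,p_C\in L^\infty(0,T;L^2)$, and suppose that the optimal control and adjoint displacement satisfy*

$$
m\ne0,\qquad w\notin L^2(0,T;H^2). \tag{5.4}
$$

*Then there are $c,C,h_0>0$, depending also on the targets, such that*

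$$
c\big(\Delta t+h^{2s_*}\big)\le\|m-M\|_X\le C\big(\Delta t+h^{2s_*}\big)
\qquad\text{for all }h\le h_0\text{ and }N\ge1 .
$$

*Proof.* By (4.6), (3.4) and Lemmas 4.4 and 5.1,

$$
\|m-M\|_X+\|\mathcal Sm-\mathcal S_hM\|_Y+\|r-R\|_X\le C(\Delta t+h^{2s_*}). \tag{5.5}
$$

It remains to prove the lower bound.

*Step 1: the time step.* By (2.3), $m\in H^1(0,T;L^2)$ and $m$ vanishes at $t=T$. Hence $\dot m\ne0$, and $\|m-\bar m\|_X>0$ for every $N$. Moreover,

$$
\Delta t^{-1}\|m-\bar m\|_X\to\|\dot m\|_X/\sqrt{12}\qquad(N\to\infty).
$$

For smooth functions this limit follows from Taylor's formula, and it extends to $H^1$ by density and Poincaré's inequality. Since $M$ is piecewise constant,

$$
\|m-M\|_X\ge c\Delta t. \tag{5.6}
$$

*Step 2: the constraints near the boundary.* The function $\phi$ in (2.3) belongs to $L^\infty(0,T;L^2)$. The semigroup generated by $-B^{-1}A$ is bounded on $L^2$ and maps $L^2$ into $H^2$ with norm at most $C/t$. By interpolation, it maps $L^2$ into $H^{3/2}$ with norm at most $Ct^{-3/4}$. Duhamel's formula gives $r\in L^\infty(0,T;H^{3/2}\cap H_0^1)$. In particular, $r$ is Hölder continuous in space, uniformly in time.

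Put $m_*=\min(-m_a,m_b)$. We can thus fix a strip $\Omega_0$ as in Lemma 5.2 such that $|r|\le\gamma m_*/2$ on $\Sigma=(0,T)\times\Omega_0$. At points of $\Sigma$ where $|r-R|\le\gamma m_*/2$, neither control is truncated, so $|r-R|=\gamma|m-M|$. At the other points, $|r-R|\le2|r-R|^2/(\gamma m_*)$. By (5.5),

$$
\|r-R\|_{L^1(\Sigma)}\le C\big(\|m-M\|_X+\Delta t+h^{4s_*}\big). \tag{5.7}
$$

*Step 3: an error identity.* Let $\chi\in C_c^\infty(0,T)$ and $q\in C_c^\infty(\Omega_0)$, and let $\chi_\tau=\chi(t_k)$ on $I_k$. By definition,

$$
\mathcal L(\dot\chi Bq+\chi Aq)=\chi q,\qquad
\mathcal L_h(\dot\chi B_h\Pi_h^pq+\chi_\tau Aq)=\chi_\tau\Pi_h^pq .
$$

Pair these identities with $\phi$ and $\phi_h$, respectively, and subtract. Since $R$ and $\phi_h$ are bounded in $X$, replacing $\Pi_h^pq$ by $q$ and $\chi_\tau$ by $\chi$ costs $O(h^2+\Delta t)$. Thus

$$
\langle r,\dot\chi E_hq\rangle+\langle r-R,\dot\chi B_hq+\chi Aq\rangle=\langle\phi-\phi_h,\chi q\rangle+O(h^2+\Delta t),
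$$

where the constant in the remainder depends on $q$ and $\chi$. By (3.1), $(r,E_hq)=a_u(Gr,(G-G_h)q)$. Also,

$$
\phi-\phi_h=\alpha_p(P-p)+\alpha_uG_h^*(U-u)+(G-G_h)^*\dot F,
$$

and integration by parts gives

$$
\langle\dot F,\chi(G-G_h)q\rangle=-\int_0^T\dot\chi\,a_u\big(KF,(G-G_h)q\big)\,dt .
$$

Set $w_\chi=\int_0^T\dot\chi\,w\,dt$. Using (2.4), we arrive at

$$
\begin{aligned}
a_u\big(w_\chi,(G-G_h)q\big)={}&\langle R-r,\chi Aq\rangle+O(h^2+\Delta t)\\
&+\langle R-r,\dot\chi B_hq\rangle+\alpha_p\langle P-p,\chi q\rangle+\alpha_u\langle U-u,\chi G_hq\rangle .
\end{aligned}\tag{5.8}
$$

By (5.5), the second line is at most $C_1\|q\|(\Delta t+h^{2s_*})$, with $C_1$ independent of $q$.

*Step 4: choice of the test functions.* We have $w=K(F-\alpha\nabla r)$. Its singular coefficient

$$
\beta_w(t)=\beta\big(F(t)-\alpha\nabla r(t)\big)
$$

is continuous by (2.2), and it vanishes at $T$. By (5.4) it is not identically zero, so it is not constant. Fix $\chi$ with $e=\int_0^T\dot\chi\,\beta_w\,dt\ne0$. Then $w_\chi-\varphi_e\in H^2$, and Lemma 5.1 gives $c_1>0$ with

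$$
\|(I-\Pi_h^u)\varphi_e\|_{a_u}^2\ge c_1h^{2s_*}.
$$

By Lemma 5.2, we can now fix $q$ with $Gq-\varphi_e\in H^2$ and $\|q\|\le c_1/(2C_1)$. The $H^2$ parts of $w_\chi$ and $Gq$ have energy errors $O(h)$, so

$$
a_u\big(w_\chi,(G-G_h)q\big)=a_u\big((I-\Pi_h^u)w_\chi,(I-\Pi_h^u)Gq\big)\ge c_1h^{2s_*}-Ch^{1+s_*}.
$$

The function $\chi Aq$ is bounded and supported in $\Sigma$. Hence (5.8) and (5.7) give

$$
\tfrac12c_1h^{2s_*}\le C\big(\|m-M\|_X+\Delta t+h^{1+s_*}+h^{4s_*}\big).
$$

Since $0<s_*<1$, the last two terms can be absorbed for small $h$. Combining the result with (5.6) completes the proof. ∎

**Theorem 5.4.** *In the same setting, the targets satisfying (5.4) form an open and dense set, both in $Y$ and in $L^\infty(0,T;L^2)$. In particular, Theorem 5.3 applies to a $Y$-dense set of smooth, compactly supported targets. It also applies to a problem with inactive constraints whose optimal control is $(T-t)q(x)$, with $q$ a polynomial.*

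*Proof.* We begin with the example. The map $\ell(q)=-\alpha\beta(\nabla q)$ is continuous on $H_0^1$, and it is nonzero by Lemma 5.2. Polynomials vanishing on $\partial\Omega$ are dense in $H_0^1$. To see this, divide a test function by $x_1(1-x_1)x_2(1-x_2)$ and approximate the quotient in $C^1$. Hence some such polynomial $q$ has $\ell(q)\ne0$.

Scale $q$ so that $T\|q\|_{L^\infty}<m_*$. Let $(u,p)$ be the state for $m=(T-t)q$, and set

$$
u_C=u,\qquad p_C=p-\frac{\gamma}{\alpha_p}\big(Bq+(T-t)Aq\big).
$$

These targets lie in $L^\infty(0,T;L^2)$, and (2.3) holds with $r=-\gamma(T-t)q$. Thus $m$ is optimal. Since $w=-\gamma(T-t)Gq$ and $\ell(q)\ne0$, condition (5.4) holds.

For the general statement, consider the residual $\psi=\mathcal Sm(y)-y$. By (2.3), the map $y\mapsto\psi$ has the inverse

$$
\psi\mapsto\mathcal S\mathcal P(-\mathcal S^*\psi/\gamma)-\psi .
$$

Both maps are continuous on $Y$, and by (2.2) also on $L^\infty(0,T;L^2)$. The functions $r$ and $\beta_w$ depend linearly and continuously on $\psi$. Condition (5.4) says exactly that $r\ne0$ and $\beta_w\ne0$, and the example shows that neither linear map is zero. The residuals satisfying (5.4) therefore form the complement of two proper closed subspaces, which is open and dense. ∎

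**Remark 5.1.** The loss of order is caused by $V_h$ alone, even when $\alpha_u=0$. Adding the two functions $\varphi_1,\varphi_2$ to $V_h$ gives $\eta_h\le Ch$ by (5.3). Corollary 4.7 then yields $\mathcal E\simeq\Delta t+h^2$, so the second-order barrier is attained. Theorem 5.3 does not apply to the manufactured solution in [6], whose adjoint displacement is smooth.

## 6. Conclusions

Under (1.2), and for an unloaded medium starting from rest, we determined the worst-case control error of the scheme in [6] up to constants, for every conforming pair of spaces. Under $H^{1+s}$ elliptic regularity, the spatial exponent $s$ can be doubled. On the test geometry of [6], the exact order for generic targets on quasi-uniform meshes is $\Delta t+h^{2s_*}$. Neither a higher polynomial degree nor a richer pressure space improves it.

Our constants depend on the material parameters and on $\gamma$, and the constant in Lemma 4.5 comes from a compactness argument. The results therefore do not address locking as $\kappa\to0$ or $\lambda\to\infty$. We have also not determined the exact error when only the displacement is tracked.
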